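\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mU}{\mathbf{U}}
\DeclareMathOperator{\kl}{D}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Gap to Capacity of Prefix-Free Modulation for Fixed Constellations with a Power Constraint on Every Block}
\author{Claude}
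\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ocherer, Altenbach, and Mathar showed that prefix-free modulation of blocks of $n$ signal points approaches the capacity of a finite constellation in additive noise. Their codes meet the power constraint only on average and only in the limit. In this work, the constraint is imposed on every block. It is assumed that the constraint is active and exceeds the smallest signal point energy, and that the channel output does not reveal the transmitted energy. Under two further nondegeneracy conditions, the smallest possible gap to capacity is shown to be $(\gamma+\delta_n+o(1))/n$, where $\gamma>0$ is given in closed form and $\delta_n$ is an explicit bounded rounding term. The converse holds for all input distributions. The bound is attained by one-to-one codes with words of equal length and polynomial-time modulation. Without the two further conditions, it is shown that if the average constraint is kept and single blocks may exceed their energy budget by $b$, then the optimal gap is $n^{-1}\exp(-\Theta(b^2/n)+O(1))$ for $b$ up to a small multiple of $n$. For 64-QAM in Gaussian noise, the asymptotic gap of constant composition inputs exceeds the optimum by a factor that tends to $63$ as the noise vanishes.
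\end{abstract}

\section{Introduction}

To operate close to capacity, a transmitter has to turn equiprobable data bits into signal points with a suitable probability mass function (PMF). Prefix-free modulation \cite{Forney,KP} does this invertibly: it parses the data by a full prefix-free code and sends a different block of signal points for each word. The PMFs generated in this way are dyadic.

B\"ocherer, Altenbach, and Mathar \cite{BAM} applied Geometric Huffman Coding \cite{BM} to blocks of $n$ signal points. They proved that power and mutual information per channel use converge to a target point $(E,\cC(E))$ on the capacity curve, provided that the curve is strictly concave. For finite $n$, the average power may exceed $E$. A cost constrained version of the algorithm removes this defect \cite{Thesis}, but it does not limit the energy of individual blocks.

Constant composition matching \cite{CCDM} and sphere shaping \cite{Sphere} do limit the energy of each block. They are usually assessed at the channel input, where the best fixed-length matchers for a non-uniform target have a Kullback-Leibler (KL) distance of about $\frac12\log n$ per block \cite{SG,Kramer}. Noise hides most of this distance. Tang and Polyanskiy \cite{TP} showed for strictly positive discrete channels that the output of a constant composition input stays within a bounded KL-distance of a product distribution. Han and Niles-Weed \cite{HNW} obtained bounds of this kind for general alphabets; see also \cite{LH}. A gap to capacity of $O(1/n)$ is therefore possible under a constraint on every block. These results concern one particular input and do not identify the best one.

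In this work, we determine the best possible gap. We assume that the power constraint is active and exceeds the smallest signal point energy, and that the energy $|X|^2$ of the capacity achieving input is not a function of the output $Y$. Suppose in addition that the output densities of the signal points in use are connected by overlaps, as they are in Gaussian noise, and that the Karush-Kuhn-Tucker (KKT) conditions are strict at the unused points. We prove that the largest mutual information of a prefix-free modulation code whose blocks all have energy at most $nE$ is
\begin{align}
n\,\cC(E)-\frac12\log\Bigl(1+\frac VU\Bigr)+\frac{M}{2U}-\delta_n+o(1).\label{eq:intro}
\end{align}
Here $V$ is the variance of $|X|^2$, and $M$ and $U$ are the least mean square errors in estimating $|X|^2$ from $Y$ by arbitrary and by unbiased estimators, respectively. The bounded term $\delta_n$ accounts for the discreteness of the energies. No input PMF, dyadic or not, improves on \eqref{eq:intro}, and constant composition is strictly worse as soon as three signal points are in use.

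We also determine what is gained if the average constraint is kept and single blocks may have energy up to $nE+b$. Under the same conditions, we find the limit of the optimal loss per block for $b\sim\tau\sqrt n$. Without the two additional conditions, we show that this loss is $\exp(-\Theta(b^2/n)+O(1))$ for $b$ up to a small multiple of $n$. In particular, the target point of \cite{BAM} is approached exponentially fast from the feasible side. Exponential convergence of output distributions is familiar from channel resolvability \cite{HV,Hayashi}; our contribution is \eqref{eq:intro} and the dependence on $b$. The codes we construct are not Geometric Huffman codes. All their words have the same length.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:gauss} introduces a Gaussian optimization problem and solves it for the case \eqref{eq:intro}. Lower bounds on the loss are derived in Section~\ref{sec:converse}, and Section~\ref{sec:mix} matches them by non-dyadic PMFs. In Section~\ref{sec:dyadic}, we turn these PMFs into codes and obtain the main result, Proposition~\ref{prop:main}. Section~\ref{sec:qam} treats 64-QAM.

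\section{Problem Statement}\label{sec:problem}

The channel is $Y=X+Z$ and memoryless. The input lies in a constellation $\mathcal X=\{x_1,\dots,x_m\}\subset\mathbb C$, and the noise $Z$ has a density $h$. We write $h_i(y)=h(y-x_i)$, $w_i=|x_i|^2$, $\vw=(w_1,\dots,w_m)^T$, and $w_{\max}=\max_iw_i$. Mutual information is denoted by $\cI$, and
\begin{align}
\cC(E)=\max\{\cI(\vp):\vw^T\vp\le E\}.\label{eq:capacity}
\end{align}
Logarithms are natural, except that the entropy $H(\vp)$ is in bits. Constants may depend on the channel and on $E$.

For a PMF $P$ on $\mathcal X^n$, let $q_P$ be the output density and define the \emph{loss}
\begin{align}
\Lambda(P)=n\,\cC(E)-\cI(P).
\end{align}
The gap to capacity per channel use is $\Lambda(P)/n$. For $0\le b\le\infty$, we call $P$ \emph{$b$-admissible} if
\begin{align}
\Ex_P\|\vX\|^2\le nE\qquad\text{and}\qquad\|\vx\|^2\le nE+b\ \text{ whenever }P(\vx)>0.
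\end{align}
Thus $b=\infty$ is the average power constraint, and $b=0$ imposes the constraint on every block.

A PMF is \emph{dyadic} if its nonzero values are integer powers of $2$. By the Kraft inequality, these are the PMFs of prefix-free modulation codes. A \emph{fixed-length code} maps the $2^L$ words of length $L$ to distinct blocks, and its PMF is dyadic. We denote by $\Lambda_n^{\mathbb D}(b)$ the infimum of $\Lambda$ over the dyadic $b$-admissible PMFs, and by $\Lambda_n(b)$ the infimum over all $b$-admissible PMFs. We will bound $\Lambda_n(b)$ from below and $\Lambda_n^{\mathbb D}(b)$ from above.

\section{Capacity Achieving PMFs and Their Gaussian Limit}\label{sec:gauss}

The densities $h_i$ are linearly independent. Indeed, the Fourier transform of $h$ is nonzero near the origin. Hence $\sum_ic_ih_i=0$ forces the analytic function $\sum_ic_ie^{\im\langle\omega,x_i\rangle}$ on $\mathbb R^2$ to vanish near the origin, and then all $c_i$ are zero. Consequently $\cI(\vp)$ is strictly concave, and \eqref{eq:capacity} has a unique solution $\vp^*$.

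Number the signal points so that the support of $\vp^*$ is $\cS=\{1,\dots,d+1\}$. Let $q=\sum_ip_i^*h_i$, and write $\vp^{*n}$ and $q^n$ for the $n$-fold products. For $X\sim\vp^*$, put
\begin{align}
V=\Var(|X|^2),\qquad M=\Ex\Var\bigl(|X|^2\,\big|\,Y\bigr)\le V.
\end{align}
We say that $i$ and $j$ \emph{overlap} if $\int\min(h_i,h_j)>0$. Of the following conditions, (A0) is assumed throughout, and the other two only where stated.
\begin{itemize}
\item[(A0)] $E>\min_iw_i$, $\cC(E)<\cC(\infty)$, and $M>0$.
\item[(A1)] The graph on $\cS$ that joins overlapping points is connected.
\item[(A2)] In \eqref{eq:kkt} below, $\mu_i>0$ for all $i\notin\cS$.
\end{itemize}
By (A0), we have $\vw^T\vp^*=E$, and the KKT conditions \cite[Secs.~III, IV]{BAM} take the form
\begin{align}
\kl(h_i\Vert q)=\cC(E)+\nu(w_i-E)-\mu_i,\label{eq:kkt}
\end{align}
where $\nu>0$, $\mu_i\ge0$, and $\mu_i=0$ for $i\in\cS$. If $h$ is positive everywhere, then (A1) holds, and $M>0$ just means that $\vp^*$ uses two different energies. Condition (A2) is void if $\vp^*$ uses all signal points.

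The \emph{composition} $T=(T_1,\dots,T_m)^T$ of a block counts the occurrences of each signal point. We have $\cI(P)=\Ex_P\sum_iT_i\kl(h_i\Vert q)-\kl(q_P\Vert q^n)$, so \eqref{eq:kkt} gives
\begin{align}
\Lambda(P)=\Ex_P\,\phi(T)+\kl(q_P\Vert q^n),\qquad\phi(t)=\nu(nE-\vw^Tt)+\sum_i\mu_it_i.\label{eq:loss}
\end{align}
This is \cite[Prop.~1]{BAM} without its support condition. For admissible $P$, both terms of $\phi$ have nonnegative mean. If $P$ is $0$-admissible, then $\phi(T)\ge\delta_n$, where
\begin{align}
\delta_n=\inf\Bigl\{\phi(t):t\in\mathbb Z^m,\ \sum_it_i=n,\ \vw^Tt\le nE,\ t_i\ge0\text{ for }i\notin\cS\Bigr\}.\label{eq:delta}
\end{align}
Let $\Gamma$ be the additive group generated by the differences $w_i-w_j$ with $i,j\in\cS$. It is either dense in $\mathbb R$ or equal to $\kappa\mathbb Z$ for some $\kappa>0$. Vectors $t$ supported on $\cS$ show that $\delta_n=0$ in the first case and $0\le\delta_n\le\nu\kappa$ in the second.

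The KL-distance in \eqref{eq:loss} will be governed by the fluctuations of the composition. Let $\ve(x_i)$ be the $i$th unit vector of $\mathbb R^d$ for $i\le d$, and zero otherwise. For $X\sim\vp^*$, define $\bar p=\Ex\,\ve(X)$, $\pi(Y)=\Ex[\ve(X)|Y]$, and
\begin{align}
\mV=\Cov\ve(X),\quad\mB=\Cov\pi(Y),\quad\mM=\mV-\mB,\quad\mF=\mV\mB^{-1}\mV,\quad\mU=\mF-\mV=\mM+\mM\mB^{-1}\mM.\label{eq:matrices}
\end{align}
The matrix $\mB$ is invertible: if $\theta^T\pi(Y)$ equals a constant $c$, then $\sum_{i\in\cS}(\theta_i-c)p_i^*h_i=0$ with $\theta_{d+1}=0$, so $\theta=0$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then, again with $\theta_{d+1}=0$,
\begin{align}
2\,\theta^T\mM\theta=\sum_{i,j\in\cS}o_{ij}(\theta_i-\theta_j)^2,\qquad o_{ij}=\Pr(X=x_i,X'=x_j)=p_i^*p_j^*\int\frac{h_ih_j}{q}.\label{eq:overlap}
\end{align}
So $\mM$ and $\mU$ are positive definite under (A1).

The bounded function $u(y)=\mV\mB^{-1}(\pi(y)-\bar p)$, set to zero where $q(y)=0$, satisfies
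\begin{align}
\Ex[u(Y)|X]=\ve(X)-\bar p,\qquad\Cov u(Y)=\mF,\qquad\Ex\Cov(u(Y)|X)=\mU.\label{eq:unbiased}
\end{align}
To see this, note that $\Ex[\pi(Y)-\bar p\,|X]$, like every centered function of $X$, has the form $\mathbf A(\ve(X)-\bar p)$. Taking covariances with $\ve(X)$ gives $\mathbf A\mV=\mB$. This proves the first identity, and the other two follow.

Let $a=(w_i-w_{d+1})_{i\le d}$, so that $|X|^2=E+a^T(\ve(X)-\bar p)$. Then $V=a^T\mV a$ and $M=a^T\mM a$, and we define
\begin{align}
U=a^T\mU a\ge M.
\end{align}
By \eqref{eq:unbiased}, $U$ is the mean square error of the estimator $E+a^Tu(Y)$ of $|X|^2$, which is unbiased at every point of $\cS$. This estimator lies in the span of the functions $h_i/q$, $i\in\cS$. Any other square integrable unbiased estimator differs from it by a function orthogonal to that span, so $U$ is the least such error.

For a random vector $\Delta\in\mathbb R^d$ with finite second moment and an independent $\xi\sim\Nor(0,\mU)$, define
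\begin{align}
J(\Delta)&=\kl\bigl(\mathrm{law}(\Delta+\xi)\,\Vert\,\Nor(0,\mF)\bigr),\\
\gamma(\tau)&=\inf\{J(\Delta):\Ex\,a^T\Delta=0,\ a^T\Delta\le\tau\text{ almost surely}\},\qquad0\le\tau<\infty.\label{eq:gamma}
\end{align}
Under (A1), averaging $\kl(\Nor(z,\mU)\Vert\Nor(0,\mF))$ over $z=\Delta$ gives
\begin{align}
J(\Delta)=J(0)+\tfrac12\Ex[\Delta^T\mF^{-1}\Delta]-I(\Delta;\Delta+\xi).\label{eq:JI}
\end{align}

\begin{proposition}\label{prop:closed}
Assume (A0) and (A1). Then
\begin{align}
\gamma(0)=\frac12\log\Bigl(1+\frac VU\Bigr)-\frac M{2U}.\label{eq:closed}
\end{align}
With $v=\mV a/V$ and $g=\mU a/U$, the only minimizing law is $\Nor(0,\mathbf\Sigma)$, where
\begin{align}
\mathbf\Sigma=(\mV-Vvv^T)+\frac{UV}{U+V}(g-v)(g-v)^T.\label{eq:sigma}
\end{align}
This matrix has rank $d-1$.
\end{proposition}
\begin{IEEEproof}
Feasibility for $\tau=0$ means $a^T\Delta=0$. Then $\sigma=a^T(\Delta+\xi)=a^T\xi$ has the law $\Nor(0,U)$. The vector $\zeta=\Delta+\xi-g\sigma$ lies in $a^\perp$ and is independent of $\sigma$.

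Put $f=\mF a/(U+V)$. A vector with law $\Nor(0,\mF)$ decomposes in the same way as $f\sigma_0+\zeta_0$, with independent $\sigma_0\sim\Nor(0,U+V)$ and $\zeta_0\sim\Nor(0,\mF-(U+V)ff^T)$. The density of $\zeta_0$ on $a^\perp$ is proportional to $\exp(-z^T\mF^{-1}z/2)$. Given $\sigma$, we have to compare $\zeta+(g-f)\sigma$ with $\zeta_0$. Since $\sigma$ is centered and independent of $\zeta$, the chain rule yields
\begin{align}
J(\Delta)=\frac12\Bigl[\log\frac{U+V}U+\frac U{U+V}-1\Bigr]+\frac U2(g-f)^T\mF^{-1}(g-f)+\kl(\zeta\Vert\zeta_0).\label{eq:chain}
\end{align}
From $\mU\mF^{-1}\mU=\mF-2\mV+\mB=\mU-\mM$ and $a^Tg=1$, we get
\begin{align*}
(g-f)^T\mF^{-1}(g-f)=\frac{U-M}{U^2}-\frac1{U+V}.
\end{align*}
So the first two terms of \eqref{eq:chain} add up to the right side of \eqref{eq:closed}.

The vector $\xi-g\sigma$ has covariance $\mU-Ugg^T$. By characteristic functions, the last term of \eqref{eq:chain} therefore vanishes if and only if $\Delta$ is centered Gaussian with covariance $\mV+Ugg^T-(U+V)ff^T$. Since $(U+V)f=Ug+Vv$, this matrix equals $\mathbf\Sigma$. Both summands in \eqref{eq:sigma} are positive semidefinite and annihilate $a$, and the first has rank $d-1$. Hence $\Nor(0,\mathbf\Sigma)$ exists and is feasible.
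\end{IEEEproof}

The first summand in \eqref{eq:sigma} is the covariance of $\Nor(0,\mV)$ conditioned on $a^T\Delta=0$. Unless $g=v$, the optimal composition thus fluctuates more than conditioning on the energy would suggest.

\section{Using an Arbitrary PMF}\label{sec:converse}

For a block $\vX$ with output $\vY$, let $K_n$ be the number of its signal points outside $\cS$, and let
\begin{align}
\Delta_n=\frac1{\sqrt n}\sum_{j=1}^n(\ve(X_j)-\bar p),\qquad s_n=\frac1{\sqrt n}\sum_{j=1}^nu(Y_j).
\end{align}
We use that the KL-distance, and hence mutual information, is lower semicontinuous under weak convergence of both arguments \cite{Posner}.

\begin{proposition}\label{prop:converse}
Assume (A0) and (A2), and let $b_n/\sqrt n\to\tau<\infty$. Let $P_n$ be $b_n$-admissible PMFs with bounded loss, defined for infinitely many $n$. Then along a subsequence, $\Delta_n$ converges in law to some $\Delta$ that is feasible in \eqref{eq:gamma}, and
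\begin{align}
\liminf\kl(q_{P_n}\Vert q^n)\ge J(\Delta)\ge\gamma(\tau).
\end{align}
\end{proposition}
\begin{IEEEproof}
Expectations refer to $P_n$. By \eqref{eq:loss} and (A2), the nonnegative quantities $\Ex K_n$, $nE-\Ex\|\vX\|^2$, and $\kl(q_{P_n}\Vert q^n)$ are bounded. With $\xi_n=s_n-\Ex[s_n|\vX]$, we have by \eqref{eq:unbiased}
\begin{align}
s_n=\Delta_n+\xi_n+O(K_n/\sqrt n),\qquad\|\vX\|^2-nE=\sqrt n\,a^T\Delta_n+O(K_n).\label{eq:decomp}
\end{align}
Under $q^n$, the vector $s_n$ is a normalized sum of independent, bounded, centered vectors. By Hoeffding's inequality, there is a $c>0$ with $\int\exp(c\|s_n\|^2)\,q^n\le2$ for all $n$. The variational formula for the KL-distance gives
\begin{align*}
c\,\Ex\|s_n\|^2\le\kl(q_{P_n}\Vert q^n)+\log2.
\end{align*}
Also $\Ex\|\xi_n\|^2$ and $\Ex K_n^2/n\le\Ex K_n$ are bounded. So $\Ex\|\Delta_n\|^2$ is bounded. Along a subsequence, $\Delta_n$ therefore converges in law to a square integrable $\Delta$, and $\Ex\Delta_n\to\Ex\Delta$. The second relation in \eqref{eq:decomp} shows that $\Ex\,a^T\Delta=0$ and $a^T\Delta\le\tau$ almost surely.

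Given $\vX$, the vector $\xi_n$ is a normalized sum of independent, bounded, centered vectors. Its conditional covariance is $\sum_i(T_i/n)\Cov(u(Y)|X=x_i)$, which tends to $\mU$ in probability. A Taylor expansion gives $\Ex[e^{\im\theta^T\xi_n}|\vX]\to e^{-\theta^T\mU\theta/2}$ in probability for each $\theta$. Hence $s_n$ converges in law to $\Delta+\xi$, with $\xi$ independent of $\Delta$. Under $q^n$, it converges to $\Nor(0,\mF)$. Data processing and lower semicontinuity complete the proof.
\end{IEEEproof}

For larger $b$, we use a product statistic in place of $s_n$.

\begin{proposition}\label{prop:tail}
Assume (A0). There are $c_0,c_1,c_2>0$ such that, for large $n$ and $0\le b\le c_0n$, every $b$-admissible $P$ satisfies $\Lambda(P)\ge c_1\exp(-c_2b^2/n)$.
\end{proposition}
\begin{IEEEproof}
By linear independence and the Hahn-Banach theorem, there are bounded functions $g_i$ with $\int g_ih_j=1$ for $i=j$ and $\int g_ih_j=0$ otherwise. Let $k(\theta)=\log\sum_ip_i^*e^{\theta(w_i-E)}$. For all $\theta$ in some interval $[0,\theta_0]$, we have $k(\theta)\ge V\theta^2/4$. For such $\theta$, put
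\begin{align*}
r_i=e^{\theta(w_i-E)-k(\theta)},\qquad f=1+\sum_i(r_i-1)g_i,\qquad F(\mathbf y)=\prod_{j=1}^nf(y_j).
\end{align*}
Then $\int fh_i=r_i$, $\int fq=1$, and $\sup|f-1|=O(\theta)$. Therefore $\int f^2h_i\le r_i^2(1+c\theta^2)$ and $\int f^2q\le1+c\theta^2$ for a constant $c$.

Choose $\theta=4b/(nV)+2/\sqrt{nV}$, which is at most $\theta_0$ if $c_0$ is small and $n$ is large. For $P(\vx)>0$,
\begin{align*}
0<\Ex[F|\vX=\vx]\le\exp(\theta b-nV\theta^2/4)\le e^{-1},\qquad\Ex[F^2|\vX=\vx]\le e^{cn\theta^2}.
\end{align*}
Moreover, $\int Fq^n=1$ and $\int F^2q^n\le e^{cn\theta^2}$. The Cauchy-Schwarz inequality and the bound $\int(\sqrt{q_P}-\sqrt{q^n})^2\le\kl(q_P\Vert q^n)$ give
\begin{align*}
(1-e^{-1})^2\le\Bigl(\int F\,(q^n-q_P)\Bigr)^2\le2\kl(q_P\Vert q^n)\int F^2\,(q^n+q_P)\le4e^{cn\theta^2}\Lambda(P).
\end{align*}
Since $n\theta^2=O(1+b^2/n)$, the claim follows.
\end{IEEEproof}

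\section{Using Mixtures of Compositions}\label{sec:mix}

A PMF is \emph{symmetric} if it is constant on the blocks of each composition. We first show that the bound $J(\Delta)$ is tight for symmetric PMFs. As in \cite[Prop.~3]{TP}, the starting point is Bayes' rule.

\begin{proposition}\label{prop:limit}
Assume (A0) and (A1). Let $R_n$ be symmetric PMFs under which $K_n$ and $\|\Delta_n\|$ are bounded by a constant and $\Delta_n$ converges in law to $\Delta$. Then $\kl(q_{R_n}\Vert q^n)\to J(\Delta)$.
\end{proposition}
\begin{IEEEproof}
Probabilities and norms in this proof refer to $\vX\sim\vp^{*n}$ and its output $\vY\sim q^n$. For a composition $t$, let $z_t$ be the corresponding value of $\Delta_n$. Let $\ell_t$ be the output density of a uniformly drawn block of composition $t$, divided by $q^n$. This is well defined because \eqref{eq:kkt} makes every $\kl(h_i\Vert q)$ finite. With $\varphi_{\mathbf A}$ the density of $\Nor(0,\mathbf A)$, put
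\begin{align}
\Phi_z(s)=\frac{\varphi_{\mU}(s-z)}{\varphi_{\mF}(s)}=\frac{\varphi_{\mM}(z-\mB\mV^{-1}s)}{\varphi_{\mV}(z)}.\label{eq:Phi}
\end{align}
The equality is Bayes' rule for the prior $\Nor(0,\mV)$ and the noise $\Nor(0,\mU)$, since $\mV\mF^{-1}=\mB\mV^{-1}$ and $\mV-\mV\mF^{-1}\mV=\mM$. For bounded $z$, the function $\Phi_z(s)$ is bounded and Lipschitz in $(z,s)$. All limits below are uniform over compositions with bounded $z_t$ and boundedly many points outside $\cS$.

\emph{Compositions supported on $\cS$.} Here $\ell_t=\Pr(T=t|\vY)/\Pr(T=t)$, and Stirling's formula gives $n^{d/2}\Pr(T=t)=\varphi_{\mV}(z_t)+o(1)$. With $\Psi_n(\theta)=\Ex[e^{\im\theta^T\Delta_n}|\vY]$, Fourier inversion reads
\begin{align}
n^{d/2}\Pr(T=t|\vY)=(2\pi)^{-d}\int_{[-\pi\sqrt n,\pi\sqrt n]^d}e^{-\im\theta^Tz_t}\Psi_n(\theta)\de\theta.\label{eq:inversion}
\end{align}
Given $\vY$, the $X_j$ are independent and $\Ex[\Delta_n|\vY]=\mB\mV^{-1}s_n$. By a Taylor expansion and the law of large numbers, for each fixed $\theta$,
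\begin{align*}
\bigl\|\Psi_n(\theta)-\exp(\im\theta^T\mB\mV^{-1}s_n-\theta^T\mM\theta/2)\bigr\|_2\to0.
\end{align*}
Furthermore, $\|\Psi_n(\theta)\|_2^2=\chi(\theta/\sqrt n)^n$, where $\chi(\omega)=\sum_{i,j\in\cS}o_{ij}\cos(\omega_i-\omega_j)\ge0$ and $\omega_{d+1}=0$. By (A1), $\chi<1$ on $[-\pi,\pi]^d\setminus\{0\}$. By \eqref{eq:overlap}, $\chi(\omega)=1-\omega^T\mM\omega+O(\|\omega\|^4)$. Thus $\|\Psi_n(\theta)\|_2\le e^{-c\|\theta\|^2}$ on the domain of integration, for some $c>0$. Minkowski's inequality and dominated convergence in \eqref{eq:inversion} now yield
\begin{align}
\|\ell_t-\Phi_{z_t}(s_n)\|_2\to0.\label{eq:L2}
\end{align}

\emph{Other compositions.} Suppose that $t$ consists of points $x_{i_1},\dots,x_{i_k}$ outside $\cS$ and a composition $t'$ of length $n-k$ on $\cS$. Then $\ell_t$ is the average, over all tuples $\mathbf j=(j_1,\dots,j_k)$ of distinct positions, of
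\begin{align}
A_{\mathbf j}\,\ell_{t'}(\vY_{\setminus\mathbf j}),\qquad A_{\mathbf j}=\prod_{l=1}^k\frac{h_{i_l}(Y_{j_l})}{q(Y_{j_l})}.\label{eq:outside}
\end{align}
The two factors are independent, and $\Ex A_{\mathbf j}=1$. Deleting $k$ positions changes $z_t$ and $s_n$ by $O(n^{-1/2})$. So \eqref{eq:L2} gives $\|\ell_t-\bar A\,\Phi_{z_t}(s_n)\|_1\to0$, where $\bar A$ is the average of the $A_{\mathbf j}$. Now $\bar A$ is also an average of means of $\lfloor n/k\rfloor$ independent copies of $A_{\mathbf j}$, so $\|\bar A-1\|_1\to0$. Hence \eqref{eq:L2} holds for these $t$ in the $L^1$ norm.

\emph{The mixture.} Let $\ell=q_{R_n}/q^n=\sum_tR_n(T=t)\ell_t$. The functions $\sum_tR_n(T=t)\Phi_{z_t}$ converge uniformly to $\bar\Phi=\Ex\Phi_\Delta$. By the central limit theorem, $\ell$ converges in law to $\bar\Phi(s)$ with $s\sim\Nor(0,\mF)$. By \eqref{eq:Phi}, $\Ex[\bar\Phi(s)\log\bar\Phi(s)]=J(\Delta)$.

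It remains to show that $\ell\log\ell$, which is bounded below, is uniformly integrable. The function $\psi(x)=x\max(\log x,0)$ is convex, and $\psi(xy)\le\psi(x)y+x\psi(y)$. In \eqref{eq:outside}, where we now allow $k=0$, the first factor has one of finitely many laws and $\Ex\psi(A_{\mathbf j})<\infty$. The second factor is independent of the first and bounded in $L^2$ by \eqref{eq:L2}. So the variables $\psi(A_{\mathbf j}\ell_{t'})$ are uniformly integrable. The same holds for their convex combinations, which dominate $\psi(\ell)$.
\end{IEEEproof}

We now choose the compositions so that the constraints hold exactly.

\begin{proposition}\label{prop:symmetric}
Assume (A0) and let $\varepsilon>0$. For large $n$, there are symmetric PMFs $R$ as follows.
\begin{itemize}
\item[(a)] Under (A1) and (A2): $R$ is $0$-admissible and $\Lambda(R)\le\gamma(0)+\delta_n+\varepsilon$.
\item[(b)] Under (A1), if $b_n\to\infty$ and $b_n/\sqrt n\to\tau<\infty$: $R$ is $b_n$-admissible and $\Lambda(R)\le\gamma(\tau)+\varepsilon$.
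\item[(c)] For every finite $b\ge0$: $R$ is $b$-admissible and $\Lambda(R)\le c_3\exp(-c_4b^2/n)$, with constants $c_3,c_4>0$.
\end{itemize}
In each case, for every fixed $\beta>0$ and large $n$,
\begin{align}
R(\|T/n-\vp^*\|_\infty>\beta)\le e^{-\beta^2n}.\label{eq:concentration}
\end{align}
In (c), the required size of $n$ does not depend on $b$.
\end{proposition}
\begin{IEEEproof}
In \eqref{eq:gamma}, it suffices to consider bounded $\Delta$. Indeed, on the event $\{\|\Delta\|>s\}$, replace $\Delta$ by its conditional mean given that event. This preserves feasibility, and the modified vectors converge to $\Delta$ in $L^2$ as $s\to\infty$. By \eqref{eq:JI} and lower semicontinuity, the upper limit of their values of $J$ is at most $J(\Delta)$.

Fix a bounded feasible $\Delta$ with $J(\Delta)\le\gamma(\tau)+\varepsilon/3$, where $\tau=0$ in (a). For $z\in\mathbb R^d$, let $t(z)$ be the real vector that is supported on $\cS$, has sum $n$, and has first $d$ entries $n\bar p+\sqrt nz$. Its energy is $\vw^Tt(z)=nE+\sqrt n\,a^Tz$.

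(a) Round $t(\Delta)$ to a composition $t^0$ on $\cS$ at bounded distance. Since $a^T\Delta=0$, the number $nE-\vw^Tt^0$ is bounded. We claim that there is a vector $k$, taken from a finite set that depends on neither $n$ nor $t^0$, such that $t^0+k$ is feasible in \eqref{eq:delta} and $\phi(t^0+k)\le\delta_n+\varepsilon/3$.

If $\Gamma$ is dense, then finitely many integer vectors $k$ with support in $\cS$ and sum zero have energies $\vw^Tk$ that approximate every point of a given bounded interval from below within $\varepsilon/(3\nu)$. This proves the claim in that case.

If $\Gamma=\kappa\mathbb Z$, take any feasible $t$ with $\phi(t)\le\delta_n+\varepsilon/3$ and let $k=t-t^0$. By (A2) and $\delta_n\le\nu\kappa$, the entries of $k$ outside $\cS$ and the number $\vw^Tk$ are bounded. Given those entries, $\vw^Tk$ lies in one coset of $\Gamma$. So these data take finitely many values. Together with $t^0$, they determine $\phi(t^0+k)$ and feasibility. Fixing one $k$ for each value proves the claim.

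For large $n$, the vector $t^0+k$ is nonnegative. Let $R$ be the law of a uniformly drawn block with this random composition. Proposition~\ref{prop:limit} and \eqref{eq:loss} give (a).

(b) Round all entries of $t(z)$ down, and assign the remaining positions to a point of $\cS$ with largest energy, or to one with smallest energy. The energies of these two compositions enclose $\vw^Tt(z)$ and differ from it by at most $mw_{\max}$. Choose between the two at random so that the mean energy is exactly $\vw^Tt(z)$. Apply this to $z=\lambda_n\Delta$, where $\lambda_n\to1$ is chosen such that $\lambda_n\tau\sqrt n+mw_{\max}\le b_n$. The resulting symmetric PMF is $b_n$-admissible and has $\Ex\phi(T)=0$. Proposition~\ref{prop:limit} gives (b).

(c) Let $S=\|\vX\|^2-nE$ with $\vX\sim\vp^{*n}$. We first treat $b=0$. Let $R$ be $\vp^{*n}$ conditioned on $\mathcal A=\{-w_{\max}\le S\le0\}$. The local limit theorems for lattice and nonlattice sums \cite[Sec.~3.5]{Durrett} give $\liminf\sqrt n\Pr(\mathcal A)>0$; in the lattice case, the span is at most $w_{\max}$. Esseen's inequality \cite[Ch.~1]{Petrov} states that, for fixed $\omega_0>0$, the probability of an interval of fixed length is at most a constant times the integral of the modulus of the characteristic function over $[-\omega_0,\omega_0]$. We apply it given $\vY$. For $|\omega|\le\omega_0$ and small $\omega_0$,
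\begin{align*}
\bigl\|\Ex[e^{\im\omega S}|\vY]\bigr\|_2^2=\bigl(\Ex\cos(\omega(|X|^2-|X'|^2))\bigr)^n\le e^{-nM\omega^2/2}.
\end{align*}
Minkowski's inequality gives $\|\Pr(\mathcal A|\vY)\|_2=O(n^{-1/2})$. Therefore $\ell=q_R/q^n=\Pr(\mathcal A|\vY)/\Pr(\mathcal A)$ is bounded in $L^2$. By Jensen's inequality,
\begin{align*}
\Lambda(R)\le\nu w_{\max}+\log\|\ell\|_2^2=O(1).
\end{align*}
The same PMF settles all $b\le\tau_0\sqrt n$, for any constant $\tau_0$.

For $b>\tau_0\sqrt n$, put $\vartheta=\Ex[S\,1_{\{S>b\}}]/\Ex[S\,1_{\{S>0\}}]$, and let $R$ be proportional to
\begin{align*}
\bigl(1-1_{\{S>b\}}-\vartheta\,1_{\{S<0\}}\bigr)\,\vp^{*n}.
\end{align*}
Since $\Ex S=0$, we have $\Ex_RS=0$. So $R$ is $b$-admissible and $\Ex_R\phi(T)=0$. Hoeffding's inequality gives $\Pr(S>b)\le\exp(-2b^2/(nw_{\max}^2))$. The numerator of $\vartheta$ is at most $(nV\Pr(S>b))^{1/2}$, and its denominator is at least a constant times $\sqrt n$ by the central limit theorem. Hence $\Pr(S>b)+\vartheta=O(\exp(-b^2/(nw_{\max}^2)))$, which is below $1/2$ if $\tau_0$ is large. By data processing,
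\begin{align*}
\Lambda(R)\le\kl(R\Vert\vp^{*n})\le-\log\bigl(1-\Pr(S>b)-\vartheta\bigr),
\end{align*}
and (c) follows.

Finally, $T=n\vp^*+O(\sqrt n)$ in (a) and (b), which gives \eqref{eq:concentration}. In (c), we have $R\le O(\sqrt n)\,\vp^{*n}$, and \eqref{eq:concentration} follows from Hoeffding's inequality.
\end{IEEEproof}

\section{Optimal Dyadic PMFs}\label{sec:dyadic}

It remains to replace a symmetric PMF by a code. We keep a suitable fraction of the blocks of each composition and select them by parity checks, which the noise hides from the receiver. Hiding parities in noise goes back to Wyner's coset coding \cite{Wyner}, and controlling their bias through a minimum distance is standard in randomness extraction \cite{Lacharme}.

\begin{proposition}\label{prop:code}
Assume (A0) and let $\varepsilon>0$. There are $\beta,c>0$ such that the following holds for large $n$ and all $b$. For every symmetric $b$-admissible $R$ that satisfies \eqref{eq:concentration}, there is a fixed-length code with word length $L\ge n(H(\vp^*)-\varepsilon)$ whose PMF $P$ is $b$-admissible and satisfies
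\begin{align}
|\cI(P)-\cI(R)|\le e^{-cn}.
\end{align}
The code is specified by a table of size polynomial in $n$. Given the table, the map from words to blocks and its inverse can be evaluated in time polynomial in $n$.
\end{proposition}
\begin{IEEEproof}
\emph{Cubes.} Since $M>0$, two points of $\cS$ overlap, say $x_1$ and $x_2$. Cut a block into $\lfloor n/2\rfloor$ consecutive pairs. Call a pair a \emph{switch} if it is $(x_1,x_2)$ or $(x_2,x_1)$, and label these two orientations by $z=0$ and $z=1$. For a switch with uniform orientation, let $\lambda$ be the conditional mean of $(-1)^z$ given its two outputs. Then $\Ex\lambda=0$, and $\rho=\Ex\lambda^2<1$ because of the overlap.

Let $k=\lfloor p_1^*p_2^*n/8\rfloor$. The blocks with at least $k$ switches are partitioned into \emph{cubes}. A cube consists of $2^k$ blocks that differ only in the orientations $\mathbf z\in\mathbb F_2^k$ of their first $k$ switches. The composition, and hence $R$, is constant on each cube.

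\emph{Parameters.} There is an $\alpha>0$ such that, for all large $k$, a binary linear code of length $k$ with dimension and minimum distance at least $\alpha k$ can be constructed in polynomial time; take a Justesen code \cite{Justesen} and pad it with zeros. Put
\begin{align*}
H=H(\vp^*),\qquad L=\lceil n(H-\varepsilon)\rceil,\qquad r=\lceil3\varepsilon n\rceil.
\end{align*}
We may decrease $\varepsilon$ so that $\varepsilon<H$ and, for large $n$, $r\le\alpha k$ and $2^r\rho^{\alpha k}\le2^{-\varepsilon n}$. Let the rows of $\mathbf G\in\mathbb F_2^{r\times k}$ be linearly independent codewords.

Mixing a little of a point of least energy into $\vp^*$, we find a PMF $\vp'$ and a number $E'$ with $\vw^T\vp'<E'<E$ and $H(\vp')>H-\varepsilon$. Choose $\beta$ smaller than $p_1^*/2$, $p_2^*/2$, and $\|\vp'-\vp^*\|_\infty/2$, and so small that $\|\vp-\vp^*\|_\infty\le\beta$ implies $|H(\vp)-H|\le\varepsilon/2$.

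Call a composition $t$, and its cubes, \emph{good} if $\|t/n-\vp^*\|_\infty\le\beta$ and $R(T=t)\ge2^{-\varepsilon n}$. The number of blocks of composition $t$ lies between $(n+1)^{-m}2^{nH(t/n)}$ and $2^{nH(t/n)}$. For good $t$ and large $n$, the common probability $R_t$ of these blocks therefore satisfies
\begin{align}
2^{\varepsilon n/2}\le2^{L+r}R_t\le2^r.\label{eq:range}
\end{align}

For good $t$, draw $n$ points independently from $t/n$. The number of switches is binomial with mean at least $2k-1$, so it falls below $k$ with exponentially small probability. Conditioning on the composition $t$ multiplies this probability by at most $(n+1)^m$. The compositions that are not good have $R$-probability at most $e^{-\beta^2n}+(n+1)^m2^{-\varepsilon n}$. So there is a $c'>0$, independent of $R$ and $b$, such that $\eta=e^{-c'n}$ satisfies, for large $n$,
\begin{align}
R(\text{blocks outside the good cubes})+2^{-\varepsilon n/2}\le\eta^2.\label{eq:eta}
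\end{align}

\emph{The code.} For good $t$, put $N_t=\lfloor(1-\eta)2^{L+r}R_t\rfloor$, so that $1\le N_t\le2^r$. In each cube of composition $t$, select the blocks for which $\mathbf G\mathbf z$, read as a binary number, is less than $N_t$. Give each of these $N_t2^{k-r}$ blocks the probability $2^{-L}$. By \eqref{eq:range}, the cube receives between $1-\eta-2^{-\varepsilon n/2}$ and $1-\eta$ times its probability under $R$. By \eqref{eq:eta}, the probability still missing is between $\eta$ and $\eta+\eta^2$.

Take a composition $t'=n\vp'+O(1)$. For large $n$, it is not good, has energy at most $nE'$, and contains at least $2^L$ blocks. Add its lexicographically first blocks until there are $2^L$ blocks in total, and let $P$ be uniform on them. Each block lies in the support of $R$ or has energy at most $nE'$. Moreover, for large $n$,
\begin{align*}
\Ex_P\|\vX\|^2\le(1-\eta)nE+(\eta+\eta^2)nE'\le nE.
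\end{align*}
So $P$ is $b$-admissible.

\emph{The output density.} Obtain $P^\circ$ from $P$ by spreading the probability of each good cube uniformly over that cube. On the good cubes, $P^\circ\le R$, and they have total probability at least $1-2\eta$ under $P^\circ$. Thus $\|P^\circ-R\|_1\le4\eta$.

Fix a good cube, and let $f(\mathbf z)$ be the ratio of $P$ to $P^\circ$ on it. Under uniform $\mathbf z$, this function has mean one, is at most $2^r$, and depends only on $\mathbf G\mathbf z$. Hence
\begin{align*}
f(\mathbf z)=1+\sum_{\mathbf c}\hat f(\mathbf c)(-1)^{\mathbf c^T\mathbf z},\qquad\sum_{\mathbf c}\hat f(\mathbf c)^2\le2^r,
\end{align*}
where $\mathbf c$ runs over the nonzero vectors in the row space of $\mathbf G$. Given the cube, the ratio of the two output densities is
\begin{align*}
\Ex[f(\mathbf z)|\vY]=1+\sum_{\mathbf c}\hat f(\mathbf c)\prod_{j:c_j=1}\lambda_j,
\end{align*}
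where the $\lambda_j$ are independent copies of $\lambda$. The products are orthogonal, and each has at least $\alpha k$ factors. So the ratio has variance at most $2^r\rho^{\alpha k}\le2^{-\varepsilon n}$. Averaging over the cubes gives $\|q_P-q_{P^\circ}\|_1\le2^{-\varepsilon n/2}$, and thus
\begin{align*}
\|q_P-q_R\|_1\le\eta',\qquad\eta'=4\eta+2^{-\varepsilon n/2}.
\end{align*}

\emph{Mutual information.} Let $q_0=\frac1m\sum_ih_i$. Then
\begin{align*}
\cI(P)=\Ex_P\sum_iT_i\kl(h_i\Vert q_0)-\kl(q_P\Vert q_0^n),
\end{align*}
and likewise for $R$. The composition has the same law under $P$ and $P^\circ$, so the first terms differ by at most $4\eta n\log m$. The ratios $q_P/q_0^n$ and $q_R/q_0^n$ lie in $[0,m^n]$. On this interval, the derivative of $x\log x$ is bounded in modulus by $1+n\log m+x^{-1/2}$. By integrating this bound and applying Jensen's inequality, the second terms differ by at most $(1+n\log m)\eta'+2\sqrt{\eta'}$. Both differences are exponentially small.

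\emph{Complexity.} The table holds $t'$, the matrix $\mathbf G$, and at most $(n+1)^m$ integers $N_t$ of $O(n)$ bits. Extend $\mathbf G$ to an invertible $k\times k$ matrix. A selected block is then described by its composition $t$, its cube, a number below $N_t$, and $k-r$ free bits. Represent each cube by its block with $\mathbf z=0$. The number of representatives of composition $t$ that extend a valid prefix of whole pairs depends only on the composition of the prefix and on its number of switches. There are polynomially many such counts, and they follow by recursion over the pairs. Enumerative coding \cite{Cover} then converts between cubes and their indices, and likewise for the blocks of composition $t'$. Concatenating the index ranges gives the required bijection with $\{0,\dots,2^L-1\}$.
\end{IEEEproof}

We can now state the main result.

\begin{proposition}\label{prop:main}
Assume (A0).
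\begin{itemize}
\item[(a)] If (A1) and (A2) hold, then $\Lambda_n^{\mathbb D}(0)$ and $\Lambda_n(0)$ are both equal to
\begin{align}
\frac12\log\Bigl(1+\frac VU\Bigr)-\frac M{2U}+\delta_n+o(1).
\end{align}
\item[(b)] If (A1) and (A2) hold, $b_n\to\infty$, and $b_n/\sqrt n\to\tau\in[0,\infty)$, then $\Lambda_n^{\mathbb D}(b_n)$ and $\Lambda_n(b_n)$ both converge to $\gamma(\tau)$.
\item[(c)] There are $c_0,\dots,c_4>0$ such that, for large $n$ and all $0\le b\le c_0n$,
\begin{align}
c_1e^{-c_2b^2/n}\le\Lambda_n(b)\le\Lambda_n^{\mathbb D}(b)\le c_3e^{-c_4b^2/n}.
\end{align}
\end{itemize}
For each fixed $\varepsilon>0$, the upper bounds are achieved by fixed-length codes with at least $H(\vp^*)-\varepsilon$ data bits per signal point and with the polynomial complexity stated in Proposition~\ref{prop:code}. The constants in (c) then depend on $\varepsilon$.
\end{proposition}
\begin{IEEEproof}
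Suppose that the lower bound in (a) or (b) fails along a subsequence. Since $\delta_n$ is bounded, so is the loss along this subsequence, and Proposition~\ref{prop:converse} applies. This contradicts \eqref{eq:loss}, where $\Ex\phi(T)\ge\delta_n$ in (a) and $\Ex\phi(T)\ge0$ in (b). The value of $\gamma(0)$ is given by Proposition~\ref{prop:closed}. The lower bound in (c) is Proposition~\ref{prop:tail}.

For the upper bounds, apply Proposition~\ref{prop:code} to the PMFs of Proposition~\ref{prop:symmetric}. In (a) and (b), let the tolerance in Proposition~\ref{prop:symmetric} tend to zero slowly enough. In (c), take $c_0\le1$, so that the additional loss $e^{-cn}$ is at most $e^{-cb^2/n}$, and adjust $c_3$ and $c_4$.
\end{IEEEproof}

For an admissible $P$, let $(\tilde E_n,\tilde I_n)$ be the power and the mutual information per channel use. By \eqref{eq:loss},
\begin{align}
0\le\nu(E-\tilde E_n)\le\cC(E)-\tilde I_n=\Lambda(P)/n.
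\end{align}
Our codes therefore have the convergence that \cite[Prop.~3]{BAM} establishes for Geometric Huffman Coding, and they never exceed the power $E$. The gap is of the optimal order $1/n$ for $b=0$, and it is exponentially small for $b\ge c_0n$.

The condition $M>0$ cannot be weakened to $V>0$. If $V>0=M$, then $U=0$, so $J(\Delta)=\infty$ whenever $a^T\Delta=0$. The proof of Proposition~\ref{prop:converse} does not use $M>0$, and under (A2) it then shows that $\Lambda_n(0)\to\infty$. If (A0) holds but (A1) or (A2) fails, part (c) still gives $\Lambda_n^{\mathbb D}(0)=\Theta(1)$, but we do not determine the constant.

\section{Example: 64-QAM}\label{sec:qam}

We first compare the optimum with constant composition, under (A0)--(A2). If a $0$-admissible PMF uses a single composition, then the limit $\Delta$ in Proposition~\ref{prop:converse} is deterministic. By \eqref{eq:JI}, the loss is at least $J(0)+\delta_n+o(1)$. The construction in Proposition~\ref{prop:symmetric}(a) with $\Delta=0$ attains this value. In terms of the eigenvalues $\sigma_1,\dots,\sigma_d$ of $\mV^{-1}\mB$,
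\begin{align}
J(0)=\frac12\sum_{j=1}^d\Bigl(\log\frac1{1-\sigma_j}-\sigma_j\Bigr).\label{eq:cc}
\end{align}
The same eigenvalues appear in the $\chi^2$ bounds of \cite{HNW}. By Proposition~\ref{prop:closed}, $J(0)>\gamma(0)$ whenever $d\ge2$.

Now consider 64-QAM with real and imaginary parts in $\{\pm1,\pm3,\pm5,\pm7\}$, and let $h(z)=(\pi N_0)^{-1}e^{-|z|^2/N_0}$. Fix $E$ strictly between the smallest energy $2$ and the energy $42$ of the uniform PMF. As $N_0\to0$, mutual information converges uniformly to the input entropy. So $\vp^*$ converges to the maximum entropy PMF of power $E$, which is positive on all points. For small $N_0$, conditions (A0)--(A2) thus hold with $d=63$. All energies are congruent to $2$ modulo $8$, and $\Gamma=8\mathbb Z$. Hence
\begin{align}
\delta_n=\nu\cdot\bigl(n(E-2)\bmod8\bigr),
\end{align}
where $\nu\le(\log64)/(E-2)$ by \eqref{eq:kkt} at a point of energy $2$.

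For $i\ne j$, we have $o_{ij}\le\int\sqrt{h_ih_j}\le e^{-1/N_0}$. For nearest neighbors, integration over the disc of radius $N_0$ around their midpoint gives $o_{ij}\ge cN_0e^{-1/N_0}$ with a constant $c>0$. The nearest neighbor graph is connected. By \eqref{eq:overlap}, all eigenvalues of $\mM$ are therefore $e^{-(1+o(1))/N_0}$. Since $\mV$ has a positive definite limit, \eqref{eq:matrices} shows that the same holds for $U$ and for each $1-\sigma_j$. From \eqref{eq:closed} and \eqref{eq:cc}, we obtain
\begin{align}
\gamma(0)=\frac{1+o(1)}{2N_0},\qquad J(0)=\frac{63+o(1)}{2N_0}\qquad(N_0\to0).
\end{align}
If first $n\to\infty$ and then $N_0\to0$, the gap of the best constant composition input is thus $63$ times the gap of the codes of Proposition~\ref{prop:main}, although both keep every block within the same energy.

Probabilistic amplitude shaping with a constant composition matcher \cite{PAS} fixes only the counts of the four real amplitudes, so the factor $63$ does not apply to it. However, these counts impose three independent linear conditions on $\Delta$. Its covariance then has rank at most $60$, while $\mathbf\Sigma$ has rank $62$. By Propositions~\ref{prop:closed} and~\ref{prop:converse}, every sequence of $0$-admissible PMFs $P_n$ with fixed amplitude counts satisfies $\liminf(\Lambda(P_n)-\delta_n)>\gamma(0)$ and is strictly suboptimal as well.

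\begin{thebibliography}{99}
\bibitem{Forney} G.~D. Forney, Jr., R.~G. Gallager, G.~R. Lang, F.~M. Longstaff, and S.~U. Qureshi, ``Efficient modulation for band-limited channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~2, no.~5, 1984.
\bibitem{KP} F.~R. Kschischang and S.~Pasupathy, ``Optimal nonuniform signaling for Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{BAM} G.~B\"ocherer, F.~Altenbach, and R.~Mathar, ``Capacity achieving modulation for fixed constellations with average power constraint,'' arXiv:1010.2382, 2010.
\bibitem{BM} G.~B\"ocherer and R.~Mathar, ``Matching dyadic distributions to channels,'' arXiv:1009.3751, 2010.
\bibitem{Thesis} G.~B\"ocherer, ``Capacity-achieving probabilistic shaping for noisy and noiseless channels,'' Ph.D. dissertation, RWTH Aachen University, 2012.
\bibitem{CCDM} P.~Schulte and G.~B\"ocherer, ``Constant composition distribution matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, 2016.
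\bibitem{Sphere} Y.~C. G\"ultekin, T.~Fehenberger, A.~Alvarado, and F.~M.~J. Willems, ``Probabilistic shaping for finite blocklengths: Distribution matching and sphere shaping,'' arXiv:1909.08886, 2019.
\bibitem{SG} P.~Schulte and B.~C. Geiger, ``Divergence scaling of fixed-length, binary-output, one-to-one distribution matching,'' arXiv:1701.07371, 2017.
\bibitem{Kramer} G.~Kramer, ``Divergence scaling for distribution matching,'' arXiv:2105.00406, 2021.
\bibitem{TP} J.~Tang and Y.~Polyanskiy, ``Capacity of noisy permutation channels,'' arXiv:2111.00559, 2021.
\bibitem{HNW} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.
\bibitem{LH} Y.~Liang and Y.~Han, ``Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions,'' arXiv:2509.12584, 2025.
\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
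\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{Posner} E.~C. Posner, ``Random coding strategies for minimum entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~4, 1975.
\bibitem{Durrett} R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.
\bibitem{Petrov} V.~V. Petrov, \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
\bibitem{Lacharme} P.~Lacharme, ``Post-processing functions for a biased physical random number generator,'' in \emph{Proc. Fast Software Encryption}, 2008.
\bibitem{Justesen} J.~Justesen, ``A class of constructive asymptotically good algebraic codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~5, 1972.
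\bibitem{Cover} T.~M. Cover, ``Enumerative source encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~1, 1973.
\bibitem{PAS} G.~B\"ocherer, F.~Steiner, and P.~Schulte, ``Bandwidth efficient and rate-matched low-density parity-check coded modulation,'' \emph{IEEE Trans. Commun.}, vol.~63, no.~12, 2015.
\end{thebibliography}

\end{document}
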